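# ORDER-OPTIMAL MODEL SWITCHING ALONG CHARACTERISTICS FOR GAS FLOW IN PIPE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose, for every pipe of a gas network and every time, between the semilinear transient model and a stationary or accelerated model. We determine the optimal balance of accuracy and cost up to constant factors. The setting is a fixed time horizon, a Lipschitz friction law, a non-stationary classical reference solution, and a fixed graph of pipelines made of pipes of length comparable to $h$. If the transient model may occupy a small part $\kappa$ of the time-expanded network and $N$ time slabs are allowed, then the least $L^2$-error is of order $(h+1/N)/\kappa$, provided this number is small. With short pipes and frequent switching, the stationary model therefore suffices almost everywhere, even where the flow is far from stationary. The order is attained by an explicit signal that moves the transient pipes along characteristics and does not depend on the flow. We deduce the scaling of the global minimum in the model switching problem of Rüffler, Mehrmann and Hante.

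**Keywords.** Gas Networks, Model Adaptivity, Switching Systems, Characteristics, Scaling Laws

## 1. Introduction

The operation of gas transport networks relies on repeated simulations, and for large networks it is expensive to solve hyperbolic balance laws on every pipe. Hierarchies of simplified models are available for this reason, see, e.g., [4]. At their lower end is the stationary model, which can be evaluated algebraically. Model adaptivity aims to use it as widely as the required accuracy permits.

Existing methods decide pipe by pipe on the basis of error estimators. For transient flow, adjoint-based estimators are developed in [7]. In [6] the selection on each of a sequence of time slabs is treated as a generalized knapsack problem and solved by greedy strategies. A convergent adaptive method for stationary optimization is given in [11], and the coupling of different models is analyzed in [13].

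Rüffler, Mehrmann and Hante [15] posed the selection over the whole horizon as an optimal switching problem. Its objective adds the simulation error, the use of the transient model and the number of switching times. Building on [2, 14], they compute stationary points by a gradient method that uses the fully resolved solution. This leaves open how small the global minimum is and which selections come close to it. The guiding idea of that work, as of model adaptivity in general, is to use the stationary model where the flow is nearly stationary.

In this paper we solve the problem globally up to constant factors, and we find that this guiding idea can miss the optimum by an unbounded factor. We fix the horizon and the graph of pipelines between branchings, compressors and end points. Each pipeline is a chain of pipes of length comparable to $h$, possibly with customers in between. One can also decrease $h$ by inserting junctions. The friction law is Lipschitz, and the reference solution $z^*$ is classical and not stationary.

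Let $\mathcal E$ be the squared $L^2$-error, $\mathcal C$ the measure of the space-time region in which the transient model is used, and $N$ the number of time slabs. We prove that

$$\inf\{\sqrt{\mathcal E} : \mathcal C\le\kappa,\ \text{at most } N \text{ slabs}\}\asymp\frac{h+1/N}{\kappa}$$

whenever $\kappa$ and the right-hand side are small. For the objective $J=\mathcal E+\gamma\mathcal C+\nu N$ we obtain

$$\inf J\asymp\nu+\min\{\gamma,\ (\gamma h)^{2/3}+(\gamma\nu)^{2/5}\}$$

whenever the minimum on the right is small. The lower bounds hold for all switching signals. The upper bounds come from explicit signals that require no reference solution. Finally, for $\nu=0$ and $h\to0$ we show that $\inf J\asymp(\gamma h)^{2/3}\int|\partial_tz^*|^{2/3}$, with constants independent of the scenario. To our knowledge these are the first matching upper and lower bounds for model switching in transient networks.

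The mechanism is the following. A stationary pipe transmits signals instantaneously. If a short transient stretch travels at the speed of sound, then the characteristics behind it catch up and cannot pass. A sparse family of such stretches thus forces all characteristics to travel at the correct average speed.

The trapping of characteristics by space-time patterns is known from dynamic materials, see Lurie [9] and Lurie and Weekes [10]. Patterns aligned with characteristics are studied by Milton and Mattei [12]. Our switched solutions resemble well-balanced front tracking approximations [1, 3]. The exponent $2/3$ is that of free-knot approximation [5], and the form of the result follows scaling laws for microstructures such as [8]. None of these works concerns model selection, and the proofs below do not rely on them.

Section 2 introduces the models and the optimization problem. Section 3 constructs the signals and estimates their error. Section 4 proves the lower bounds and the two laws above. Section 5 treats the dependence on the scenario, Section 6 gives an explicit example, and Section 7 discusses consequences and limitations.

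## 2. Gas network modeling

**2.1. Fine and coarse models for a pipe.** We scale position and flux by the speed of sound, so that lengths are travel times. As in [15], the state $z=(\varrho,q)$ of density and flux on pipe $j$ obeys

$$\varepsilon\partial_t\varrho+\partial_xq=0,\qquad \varepsilon\partial_tq+\partial_x\varrho=f^j(\varrho,q):=-\theta_j\frac{q|q|}{\varrho}-\eta_j\varrho, \tag{1}$$

where $\theta_j$ accounts for friction and $\eta_j$ for the slope. The *fine* model has $\varepsilon=1$. The *coarse* model has $\varepsilon=\bar\varepsilon$ for a fixed $\bar\varepsilon\in[0,1)$. This includes both the stationary model $\bar\varepsilon=0$ and the accelerated surrogate $\bar\varepsilon>0$ analyzed in [15].

Following that paper, we cut off $f^j$ outside a compact convex subset of $\{\varrho>0\}$ to make it globally Lipschitz. No other property of $f^j$ is used. Solutions with values in that subset solve the original equations.

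**2.2. Networks and pipelines.** At a node $v$, the weighted densities $\alpha^v_j\varrho^j$ of the incident pipes coincide, where $\alpha_j^v>0$, and the fluxes into $v$ sum to a given outflow $q^v(t)$. This describes junctions, entries, exits and compressors with fixed ratio.

We call a node *plain* if it has degree two and equal weights. It may have an outflow. Fix a set of *principal* nodes that contains all other nodes and meets every connected component. The principal nodes cut the network into chains of pipes, called *pipelines*. The *skeleton* consists of the principal nodes with their weights and the pipelines with their lengths. We assume that all pipe lengths lie in $[h/\sigma,h]$ for a fixed $\sigma\ge1$.

An *arc* $a$ is a pipeline with a direction, parametrized by $y\in[0,L_a]$, and $\bar a$ is the reversed arc. Let $q_a$ be the flux in the direction of $a$ and put $r_a=\varrho+q_a$. Then (1) becomes

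$$\varepsilon\partial_tr_a+\partial_yr_a=f_a(y,r_a,r_{\bar a}), \tag{2}$$

where $f_a=\pm f^j$ on pipe $j$, and $r_a$, $r_{\bar a}$ are evaluated at the same physical point. Let $\Lambda\ge1$ be a Lipschitz constant of all $f_a(y,\cdot)$ for the maximum norm.

At a plain node, $r_a$ jumps by $-q^v(t)$. At a principal node with incoming values $u_j$, the common weighted density is $(\sum_ju_j-q^v)/\sum_j(\alpha_j^v)^{-1}$, and the outgoing values are $2\varrho^j-u_j$. Hence

$$r_a(t,0)=\sum_{a'}K_{aa'}\,r_{a'}(t,L_{a'})+d_a(t). \tag{3}$$

Here $d_a$ is given by the outflows, and $K$ depends only on the skeleton. Let $M\ge1$ bound all row and column sums of $(|K_{aa'}|)$.

**2.3. The model switching problem.** Let $\Omega$ be the product of $(0,T)$ with the network. A *signal* consists of times $0=\tau_0<\dots<\tau_N=T$ and a set of fine pipes for each *slab* $(\tau_{k-1},\tau_k]$. The product of a slab and a pipe is a *cell*. We write $\chi$ for the indicator function of the fine cells and set $\varepsilon=\bar\varepsilon+(1-\bar\varepsilon)\chi$.

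On an arc, we take the cells in the half-open form $(\tau_{k-1},\tau_k]\times(y_{j-1},y_j]$. Every point then has a unique *backward characteristic*. This is the polygon with $dt=\varepsilon\,dy$, followed in the direction of decreasing $y$ until it reaches $t=0$ or $y=0$. A *solution* is a bounded Borel function that takes the given initial values, satisfies the coupling conditions, and obeys $dr_a=f_a\,dy$ along backward characteristics within each pipe.

For $\bar\varepsilon>0$ this is the usual solution, which exists and is unique for every signal. For $\bar\varepsilon=0$, a coarse pipe solves the stationary equation at each time, and a pipe that turns fine starts from its last stationary profile. Some signals may then have no solution or several. Infima are taken over all signals and all of their solutions.

The *reference solution* $z^*$ belongs to $\varepsilon\equiv1$ and the same data. Throughout, we assume that it is $C^1$ on the product of $[0,T]$ with each closed pipe. For $\gamma>0$ and $\nu\ge0$ we consider

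$$\mathcal E=\int_\Omega|z-z^*|^2,\qquad \mathcal C=\int_\Omega\chi,\qquad J=\mathcal E+\gamma\,\mathcal C+\nu N. \tag{4}$$

In [15] the two components of the error carry weights, and the fine time of a pipe is weighted by a function of its length. For fixed positive error weights and pipes of comparable length, that functional agrees with $J$ up to bounded factors after a rescaling of $\gamma$.

## 3. Switching along characteristics

Put $e=r-r^*$ and $g=\partial_tr^*$. At a point of $\Omega$ we write $|e|=\max\{|e_a|,|e_{\bar a}|\}$, and likewise $|g|$. Then

$$\tfrac12|e|^2\le|z-z^*|^2\le|e|^2,\qquad |g|=|\partial_t\varrho^*|+|\partial_tq^*|.$$

The outflows cancel in the coupling conditions for $e$. In particular, $e_a$ does not jump at plain nodes. Moreover, $\varepsilon\partial_tr_a^*+\partial_yr_a^*=f_a(y,r^*)-(1-\varepsilon)g_a$. Hence $r$ is a solution if and only if, for the backward characteristic $\Gamma$ from any point $P$ to its end point $P_0$,

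$$e_a(P)=e_a(P_0)+\int_\Gamma\big[(1-\varepsilon)g_a+\varphi_a\big]\,dy,\qquad \varphi_a=f_a(y,r^*+e)-f_a(y,r^*). \tag{5}$$

Here $e_a(P_0)=0$ if $P_0$ lies at time zero, and $e_a(P_0)=\sum_{a'}K_{aa'}e_{a'}(t_0,L_{a'})$ if $P_0=(t_0,0)$ with $t_0>0$. Note that $|\varphi_a|\le\Lambda|e|$.

We call $t-y$ the *label* of the point $(t,y)$ on an arc. A *lane* is a line of constant label. A signal *covers* a segment of a lane if every cell whose closure meets the segment is fine. Two facts are basic.

- Along a backward characteristic, the label is continuous and nondecreasing. Its increment is $\int(1-\varepsilon)\,dy$.
- A backward characteristic that meets a covered segment follows it, since $\varepsilon=1$ there. It therefore cannot cross the segment.

**Theorem 3.1.** *There are $\ell_0\in(0,1)$ and $C>0$, depending only on the skeleton, $\Lambda$ and $T$, with the following property. Let $0<\ell\le\ell_0$, and let a signal cover all lanes with labels in $\ell\mathbb Z$ on all arcs. Then it has a unique solution, and*

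$$\sup|e|\le C\ell\,\sup|g|. \tag{6}$$

*For every $N$ there is such a signal with $N$ slabs in which, at each time, the fine pipes make up at most the fraction $8(h+T/N)/\ell$ of the network length. This signal depends only on $\ell$, $N$, $T$ and the geometry.*

*Proof.* Set

$$\beta=\max\Big\{32M\Lambda,\ \frac{\log(4M)}{\min_aL_a}\Big\},\qquad \ell_0=\frac{\log2}{\beta},\qquad w_a(t,y)=e^{\beta t}(4M)^{-y/L_a}.$$

A backward characteristic cannot pass the next covered lane, so

$$\int_\Gamma(1-\varepsilon)\,dy\le\ell. \tag{7}$$

If it starts at $(t,y)$, its points $(t',y')$ thus satisfy $t'\le t-(y-y')+\ell$. Consequently

$$e^{\beta t'}\le2e^{\beta t}e^{-\beta(y-y')}. \tag{8}$$

Regard the right-hand side of (5) as a map $\mathcal T$ on bounded Borel functions with the norm $\sup_{a,t,y}|e_a|/w_a$. Take two functions at distance at most one. By (8), their boundary terms differ by at most

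$$M\,\frac{e^{\beta t_0}}{4M}\le\tfrac12e^{\beta(t-y)}\le\tfrac12w_a(t,y).$$

Their integrals differ by at most

$$\Lambda\int_\Gamma e^{\beta t'}dy'\le\frac{2\Lambda}{\beta}e^{\beta t}\le\tfrac14w_a(t,y).$$

So $\mathcal T$ is a contraction with constant $3/4$. By (7), the norm of $\mathcal T0$ is at most $4M\ell\sup|g|$. This gives existence, uniqueness and (6) with $C=16Me^{\beta T}$.

For the last assertion, take $N$ equal slabs and let a cell be fine exactly when its closure meets one of the lanes. A point of a fine cell has, on one of its two arcs, a label within $h+T/N$ of $\ell\mathbb Z$. At a fixed time, the points of an arc with this property have measure at most $2(h+T/N)(L_a/\ell+1)$. Since $\ell\le L_a$ and each pipeline carries two arcs, the claim follows. □

For instance, with $\ell=\sqrt h$ and $N=\lceil1/h\rceil$, both the uniform error and the fine fraction are $O(\sqrt h)$. One signal does this for all scenarios with bounded $\partial_tz^*$. If the cut-off in Section 2.1 is inactive near the range of $z^*$, then for small $\ell$ it is also inactive for the switched solution.

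## 4. Lower bounds and the optimal value

We now assume that the reference solution is not stationary, in the following quantitative form.

**(A)** *There are an arc $a$, a square $Q_*\subset[0,T]\times[0,L_a]$ of side $\delta$ and a number $g_0>0$ such that $g_a\ge g_0$ on $Q_*$ or $g_a\le-g_0$ on $Q_*$.*

Every non-stationary reference solution satisfies (A), and subdividing pipes does not affect $\delta$ or $g_0$. In this section, constants $c,C>0$ depend only on the skeleton, $T$, $\Lambda$, $\bar\varepsilon$, $\sigma$, $\delta$, $g_0$ and an upper bound for

$$G=\sup|g|+\sum_{v\text{ plain}}\int_0^T|\dot q^v|\,dt.$$

They do not otherwise depend on the pipes, and they do not depend on the signal, $\gamma$ or $\nu$.

For $\bar\varepsilon>0$ we need a bound on the variation of the solution that holds for all signals. Put $p=\partial_tr$, let $y_v$ be the position of a plain node $v$ on the arc $a$, and define the measure

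$$\mathfrak m_a=\Lambda(|p_a|+|p_{\bar a}|)\,dt\,dy+\sum_{v\text{ plain on }a}|\dot q^v|\,dt\otimes\delta_{y_v}.$$

**Lemma 4.1.** *Let $\bar\varepsilon>0$. For every signal, the solution is Lipschitz on each pipe and*

$$\partial_t(\varepsilon|p_a|)+\partial_y|p_a|\le\mathfrak m_a \tag{9}$$

*in the sense of distributions. Moreover, $\sup_t\int\varepsilon|p_a|\,dy$, $\sup_y\int|p_a|\,dt$ and the total mass of $\mathfrak m_a$ are at most $C$.*

*Proof.* On a slab, the system has constant nonzero speeds and $C^1$ boundary data. Lipschitz initial values that satisfy the coupling conditions therefore give a Lipschitz solution, as one sees by comparing it with its time translates. The coupling conditions do not depend on the models, so regularity passes from slab to slab.

In each cell we have $\varepsilon\partial_tp_a+\partial_yp_a=\partial_tf_a$, with $|\partial_tf_a|\le\Lambda(|p_a|+|p_{\bar a}|)$. Thus $p_a$ has traces on the sides of the cell and (9) holds inside it. Across a switching time, $\varepsilon p_a=f_a-\partial_yr_a$ does not jump. Across a plain node, $p_a$ jumps by $-\dot q^v$. This proves (9).

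Let $\omega_a$ be affine with $\omega_a(0)=1$ and $\omega_a(L_a)=2M$, and put $V(t)=\sum_a\int\omega_a\varepsilon|p_a|\,dy$. Since $r^*$ satisfies (3), we have $|\dot d_a|\le(1+M)G$. Hence

$$\sum_a|p_a(t,0)|\le M\sum_a|p_a(t,L_a)|+C. \tag{10}$$

Testing (9) with $\omega_a$ and using $\varepsilon\ge\bar\varepsilon$ gives

$$V'+M\sum_a|p_a(t,L_a)|\le C\Big(V+1+\sum_{v\text{ plain}}|\dot q^v|\Big).$$

At time zero $\varepsilon p=g$, so $V(0)\le C$. Gronwall's inequality bounds $V$, the mass of $\mathfrak m_a$, and the integrals of $|p_a(\cdot,L_a)|$. By (10) it also bounds the integrals of $|p_a(\cdot,0)|$. Integrating (9) over $[0,T]\times[0,y]$ gives the remaining estimate. □

Consider an open square $B=I\times X$ of side $\ell$ on an arc $a$. Let $t_k$ be the length of the part of $I$ in slab $k$. Let $n_k$ be the number, and $m_k$ the total length, of the pipes that meet $X$ and are fine in slab $k$. Define

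$$A(B)=\sum_kt_km_k,\qquad F(B)=\sum_kt_kn_k,\qquad D(B)=\sum_k\min\{t_k,m_k\}.$$

If $N(I)$ is the number of slabs with $t_k>0$, then

$$A(B)\ge\frac h\sigma F(B),\qquad F(B)\ge D(B),\qquad A(B)\ge\frac{D(B)^2}{N(I)}. \tag{11}$$

The last inequality follows from $t_km_k\ge\min\{t_k,m_k\}^2$ and the Cauchy–Schwarz inequality. Since $dt=dy$ in fine cells, every characteristic has $\int\chi\,dy\le D(B)$ within $B$.

For $\bar\varepsilon>0$, let $\Phi(B)$ be the sum of $\mathfrak m_a(B)$, the integral of $\varepsilon|p_a|$ over the side $t=\inf I$, and the integral of $|p_a|$ over the side $y=\inf X$.

**Lemma 4.2.** *Let $h\le\ell\le1/\Lambda$, and let $g_a\ge g_0$ on $B$ or $g_a\le-g_0$ on $B$, for some $g_0>0$. Suppose that*

$$\|e\|_{L^2(B)}\le\tfrac1{40}(1-\bar\varepsilon)g_0\ell^2. \tag{12}$$

*Then $F(B)\ge(1-\bar\varepsilon)\ell/18$. Furthermore, $D(B)\ge\ell/2$ if $\bar\varepsilon=0$, and $D(B)\Phi(B)\ge g_0\ell^2/6$ if $\bar\varepsilon>0$.*

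*Proof.* By symmetry assume $g_a\ge g_0$.

*The case $\bar\varepsilon=0$.* Suppose that $D(B)<\ell/2$. Consider a slab with $t_k>m_k$, so that $m_k<\ell/2$. In this slab, the characteristics

$$t=t'+\int_{\inf X}^y\chi\,dy'$$

cross $X$ within $B$ for an interval of values $t'$ of length $t_k-m_k$. Along each of them, $de_a/dy=(1-\chi)g_a+\varphi_a$.

Multiply this equation by $\operatorname{dist}(y,\partial X)$ and integrate. This weight has integral at least $\ell^2/16$ over any subset of $X$ of measure at least $\ell/2$. Therefore

$$\frac{g_0\ell^2}{16}\le\Big(1+\frac{\Lambda\ell}2\Big)\int_X|e|\,dy\le\frac32\Big(\ell\int_X|e|^2dy\Big)^{1/2},$$

and $\int_X|e|^2dy\ge g_0^2\ell^3/576$ along the characteristic. The map $(t',y)\mapsto(t,y)$ preserves area, and $\sum_k(t_k-m_k)_+=\ell-D(B)>\ell/2$. Thus $\|e\|^2_{L^2(B)}\ge g_0^2\ell^4/1152$, contradicting (12). So $F(B)\ge D(B)\ge\ell/2$.

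*The case $\bar\varepsilon>0$.* Now $e_a$ is Lipschitz on $B$ and

$$\varepsilon\partial_te_a+\partial_ye_a=(1-\varepsilon)g_a+\varphi_a. \tag{13}$$

Let $\psi=\operatorname{dist}(\cdot,\partial B)$. Then $\psi\le\ell/2$, $\int_B\psi=\ell^3/6$ and $|\partial_t\psi|+|\partial_y\psi|=1$ almost everywhere. Put $u=\|e\|_{L^2(B)}/(g_0\ell^2)$, so that $\int_B|e|\le ug_0\ell^3$.

To estimate $F(B)$, let $\hat e$ be $e_a$ truncated at the levels $\pm g_0\ell$, and let $\omega=\bar\varepsilon/\varepsilon\le1$. From (13),

$$\bar\varepsilon\,\partial_t\hat e+\omega\,\partial_y\hat e=\mathbf 1_{\{|e_a|<g_0\ell\}}\big[(1-\bar\varepsilon)(1-\chi)g_a+\omega\varphi_a\big].$$

We test this equation with $\psi$. In slab $k$, the variation of $\omega$ on $X$ is at most $2n_k$. After integration by parts, the left-hand side is thus at most $ug_0\ell^3+g_0\ell^2F(B)$. On the right-hand side, the set $\{\chi=1\}$ has measure at most $\ell F(B)$ in $B$, and the set $\{|e_a|\ge g_0\ell\}$ has measure at most $u^2\ell^2$. Dividing by $g_0\ell^3$, we find

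$$\frac{1-\bar\varepsilon}6\le\frac32u+\frac12u^2+\frac{3F(B)}{2\ell}.$$

Since $u\le(1-\bar\varepsilon)/40$, the bound on $F(B)$ follows.

To estimate $D(B)$, rewrite (13) as

$$\bar\varepsilon\,\partial_te_a+\partial_ye_a=(1-\bar\varepsilon)(g_a-\chi p_a)+\varphi_a.$$

Testing with $\psi$ gives

$$(1-\bar\varepsilon)\Big(\frac{g_0\ell^3}6-\frac\ell2\int_B\chi|p_a|\Big)\le\frac32ug_0\ell^3,$$

and hence $\int_B\chi|p_a|\ge g_0\ell^2/6$.

Let $\zeta(P)$ be the integral of $\chi\,dy$ along the forward characteristic from $P$ until it leaves $B$. This function is continuous and piecewise affine, and it vanishes on the sides $t=\sup I$ and $y=\sup X$. It satisfies $0\le\zeta\le D(B)$ and $\varepsilon\partial_t\zeta+\partial_y\zeta=-\chi$. Testing (9) with $\zeta$ yields $\int_B\chi|p_a|\le D(B)\Phi(B)$, which completes the proof. □

**Theorem 4.3.** *Assume* (A). *Every signal with $N$ slabs and every corresponding solution satisfy*

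$$\max\Big\{\mathcal E,\ \mathcal C,\ \frac{\mathcal C\sqrt{\mathcal E}}{h+1/N}\Big\}\ge c. \tag{14}$$

*Proof.* Put $s=h+1/N$ and $\ell_1=\min\{\delta,1/\Lambda\}$. Bisecting all pipes and all slabs halves $s$ and changes neither $\mathcal E$ nor $\mathcal C$. Since $s\le1+\max_aL_a$, a bounded number of bisections reduces the claim to the case $s\le\ell_1$.

Let $\ell=\max\{s,R\sqrt{\mathcal E}\}$, with a constant $R$ to be chosen. If $\ell>\ell_1$, then $\mathcal E\ge(\ell_1/R)^2$ and we are done. Otherwise, place an $n\times n$ grid of squares of side $\ell$ in $Q_*$, where $n=\lfloor\delta/\ell\rfloor\ge\delta/(2\ell)$. We have

$$\sum_B\|e\|^2_{L^2(B)}\le2\mathcal E\le2\ell^2/R^2.$$

So at most $C/(R\ell)^2$ squares violate (12). We fix $R$ so large that this number is at most $n^2/4$.

If $\bar\varepsilon>0$, then Lemma 4.1 gives $\sum_B\Phi(B)\le Cn$. Hence all but $n^2/4$ squares satisfy $\Phi(B)\le C\ell$. In both cases, Lemma 4.2 provides a family $\mathcal G$ of at least $n^2/2$ squares with $F(B)\ge D(B)\ge c\ell$.

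A pipe meets at most two columns of the grid, so $2\mathcal C\ge\sum_{B\in\mathcal G}A(B)$. The first inequality in (11) now gives

$$\mathcal C\ge cn^2h\ell\ge ch/\ell.$$

Next, $\sum_{B\in\mathcal G}N(I)\le n(N+n)$ and $n\le\delta/\ell\le\delta N$. The last inequality in (11) and the Cauchy–Schwarz inequality give

$$2\mathcal C\ge\frac{\big(\sum_{B\in\mathcal G}D(B)\big)^2}{n(N+n)}\ge\frac{cn^3\ell^2}{N}\ge\frac c{N\ell}.$$

Thus $\mathcal C\ge cs/\ell$. This proves (14), whether $\ell=s$ or $\ell=R\sqrt{\mathcal E}$. □

We can now determine the optimal value.

**Theorem 4.4.** *Assume* (A), *and let $\bar\varepsilon\in[0,1)$.*

(i) *If $C(h+1/N)\le\kappa\le c$, then*

$$c\,\frac{h+1/N}\kappa\le\inf\{\sqrt{\mathcal E}:\mathcal C\le\kappa,\text{ at most }N\text{ slabs}\}\le C\,\frac{h+1/N}\kappa.$$

(ii) *Let $\Psi=\min\{\gamma,(\gamma h)^{2/3}+(\gamma\nu)^{2/5}\}$. If $\Psi\le\ell_0^2$, then*

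$$c\,(\nu+\Psi)\le\inf J\le C\,(\nu+\Psi).$$

*The upper bound in* (ii) *is attained by the fully fine signal if $\Psi=\gamma$. Otherwise it is attained by the signal of Theorem 3.1 with $\ell=\sqrt\Psi$ and $N=\lceil\gamma/\ell^3\rceil$.*

*Proof.* Put $s=h+1/N$.

(i) If $\kappa$ is less than the constant in (14), then $\mathcal E\ge c$ or $\sqrt{\mathcal E}\ge cs/\kappa$. Since we may assume $s/\kappa\le1$, the lower bound holds in both cases. For the upper bound, apply Theorem 3.1 with $\ell=8|\Omega|(h+T/N)/\kappa$. This is at most $\ell_0$ when $\kappa\ge Cs$.

(ii) Always $J\ge\nu$. If $\mathcal E\ge c$ or $\mathcal C\ge c$, then $J\ge c\min\{1,\gamma\}\ge c\Psi$. In the remaining case of (14),

$$\mathcal E+\gamma\mathcal C\ge\mathcal E^{1/3}(\gamma\mathcal C)^{2/3}\ge c(\gamma s)^{2/3}.$$

Together with $(\gamma/N)^{2/3}+\nu N\ge(\gamma\nu)^{2/5}$, this gives $J\ge c\Psi$.

The fully fine signal has $J=\gamma|\Omega|+\nu$. If $\Psi<\gamma$, the stated choice of $\ell$ and $N$ satisfies $\gamma h\le\ell^3$, $\gamma/N\le\ell^3$ and $\gamma\nu\le\ell^5$. By Theorem 3.1,

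$$J\le C\ell^2+C\frac{\gamma s}\ell+\nu+\frac{\gamma\nu}{\ell^3}\le C\ell^2+\nu.\qquad\square$$

For fixed $\gamma$ and $\nu=0$, the optimal value is thus of order $h^{2/3}$ as $h\to0$. Two natural kinds of rules stay bounded away from zero in this limit. A rule that keeps the fine model wherever $|g|$ exceeds a tolerance below $g_0$ has $\mathcal C\ge\delta^2$. Any rule with a fixed number $N$ of slabs has $J\ge c\min\{1,\gamma,(\gamma/N)^{2/3}\}$ by (14), however it selects the pipes.

## 5. Dependence on the scenario

The signals of Theorem 3.1 ignore the flow. For localized disturbances one should use fewer lanes where little happens. The next result shows that a lane density proportional to $|g|^{2/3}$ is optimal up to a factor independent of the scenario.

**Theorem 5.1.** *Fix a network, a reference solution, $\gamma>0$ and $\bar\varepsilon\in[0,1)$, and let $\nu=0$. Subdivide the pipes so that $h\to0$ with $\sigma$ fixed. Then*

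$$c\int_\Omega|g|^{2/3}\le\liminf_{h\to0}\frac{\inf J}{(\gamma h)^{2/3}}\le\limsup_{h\to0}\frac{\inf J}{(\gamma h)^{2/3}}\le C\int_\Omega|g|^{2/3}.$$

*Here $c>0$ depends only on $\bar\varepsilon$ and $\sigma$, and $C$ depends only on the skeleton, $T$ and $\Lambda$.*

*Proof. Lower bound.* We may assume $g\not\equiv0$. Since $g$ is continuous on each original pipe, there are finitely many disjoint closed squares $Q$ with the following properties. On each $Q$, one component $g_a$ has a fixed sign and modulus at least $g_Q>0$, and

$$\sum_Qg_Q^{2/3}|Q|\ge\frac12\int_\Omega|g|^{2/3}.$$

Fill $Q$, up to a remainder of vanishing measure, with a grid of squares $B$ of side $\ell=(\gamma h/g_Q^2)^{1/3}$. For small $h$ we have $h\le\ell\le1/\Lambda$. Since $g_Q^2\ell^4=\gamma h\ell$, Lemma 4.2 and (11) give

$$\|e\|^2_{L^2(B)}+\gamma A(B)\ge c\,\gamma h\ell=c\,(\gamma h)^{2/3}g_Q^{2/3}|B|,$$

with $c$ depending only on $\bar\varepsilon$ and $\sigma$. For small $h$, the sum of the left-hand sides is at most $2J$. This proves the lower bound.

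*Upper bound.* Constants $C$ now have the dependence stated in the theorem. Terms $O(\cdot)$ and $o(\cdot)$ refer to $h\to0$ and may depend on all fixed data.

*Step 1: The signal.* Fix $b>0$. Divide the product of $[0,T]$ with each original pipe by a finite grid into closed rectangles $Q$ on which $|g|$ oscillates by at most $b$. The *level* $k(Q)$ is the least integer $k\ge0$ such that $|g|\le2^{3k/2}b$ on $Q$. Let $\bar k$ be the largest level. We have

$$H:=\int_\Omega2^k\le2b^{-2/3}\int_\Omega(b+|g|)^{2/3}. \tag{15}$$

Choose $\ell=(1+o(1))(\gamma h/b^2)^{1/3}$ such that the fractional parts of all $L_a/\ell$ tend to zero. To see that this is possible, fix $\vartheta\in(0,1)$ and consider the numbers $u$ for which all $uL_a$ have fractional part in $(0,\vartheta)$. They are the times at which a linear flow on a torus visits an open set, and they include all small $u>0$. Such a set of times has bounded gaps, because the flow is minimal on its orbit closure. We take $1/\ell$ from this set and let $\vartheta\to0$ slowly. Note that $h=o(\ell)$.

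Take slabs of length at most $h$. In each $Q$ consider, for both directions, the lane segments with labels in $2^{-k(Q)}\ell\mathbb Z$. Let a cell be fine exactly when its closure meets one of these segments. A fine point is then within $h$, in each coordinate, of a point of such a segment. Therefore

$$\mathcal C\le ChH/\ell \tag{16}$$

for small $h$. Theorem 3.1 applies and gives a unique solution with $\sup|e|=O(\ell)$.

*Step 2: Paths.* A *path* from a point $P$ on an arc follows the backward characteristic. At a principal node it continues on any arc ending there, and it stops at time zero. By (7), crossing a whole arc takes at least the time $L_a-\ell\ge L_a/2$. So the number of paths from $P$, and the number of arcs on each path, are at most $C$.

Apply Gronwall's inequality to $e_a$ in (5) and iterate over the nodes. This yields

$$|e_a(P)|\le C\sum_\Gamma\int_\Gamma\big[(1-\varepsilon)|g|+|e^{\rm opp}|\big]\,dy. \tag{17}$$

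The sum runs over the paths from $P$, and $e^{\rm opp}$ is the component on the arc opposite to the one being followed.

Call the paths for $\varepsilon\equiv1$ *straight*. Call $P$ *regular* if it is interior to a rectangle and no straight path from $P$ meets a corner of a rectangle. Almost every point is regular. Suppose that $P_h\to P$ with $P$ regular. By (7), the paths from $P_h$ converge to the straight paths from $P$. For small $h$ they visit the same rectangles in the same order, and their length in each is bounded below.

Call a point on an arc *clear* if its label has distance more than $2h$ from $2^{-\bar k}\ell\mathbb Z$. Along a path, the label of the opposite arc changes at the rate $1+\varepsilon\ge1$ with respect to $y$. Hence

$$\text{the part of a path that is not clear for the opposite arc has length }O(h/\ell). \tag{18}$$

*Step 3: The defect along a path.* Let $P_h\to P$ with $P_h$ clear and $P$ regular. We claim that every path from $P_h$ satisfies

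$$\int_\Gamma(1-\varepsilon)|g|\,dy\le4\cdot2^{k(P)/2}b\ell+o(\ell). \tag{19}$$

We first show that lanes attract paths. Suppose that the path starts in or enters a rectangle of level $k$ with a label in $(\lambda-2^{-k}\ell+2h,\lambda]$, where $\lambda\in2^{-k}\ell\mathbb Z$. Then it leaves with a label in $[\lambda-2h,\lambda]$.

Indeed, it cannot cross the lane $\lambda$. Suppose that its label stayed below $\lambda-2h$. At distance more than $h$ from the boundary of the rectangle, it could then meet only fine cells of lanes in the opposite direction. By (18), the integral $\int(1-\varepsilon)\,dy$ over this rectangle would be bounded below by a positive number, contradicting (7).

Now let $k_0=k(P),k_1,k_2,\dots$ be the levels of the successive rectangles, and put $k_i^*=\min\{k_0,\dots,k_i\}$. We show by induction that the path leaves the $i$-th rectangle with a label in $[\lambda-o(\ell),\lambda]$ for some $\lambda\in2^{-k_i^*}\ell\mathbb Z$.

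For $i=0$ this follows from attraction, since $P_h$ is clear. The label increases by at most $2^{-k_0}\ell$ there. The property is preserved at a principal node. There the label changes from $t$ to $t-L_{a'}$, which modulo $\ell$ is a decrease by $o(\ell)$. For $i\ge1$ there are two cases.

- If $k_i\ge k^*_{i-1}$, then $\lambda$ is the label of a lane in the $i$-th rectangle. The property persists, and the label increases only by $o(\ell)$.
- If $k_i<k^*_{i-1}$, let $\lambda'$ be the least element of $2^{-k_i}\ell\mathbb Z$ with $\lambda'\ge\lambda$. Since $\lambda\ge\lambda'-2^{-k_i}\ell+2^{-\bar k}\ell$, attraction applies with $\lambda'$. The property holds with $\lambda'$, and the label increases by at most $2^{-k_i}\ell$.

Thus each level $k\le k_0$ causes at most one increase that is not $o(\ell)$. This increase contributes at most $2^{3k/2}b\cdot2^{-k}\ell$ to the integral in (19). Summing the geometric series proves (19).

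*Step 4: The error.* Let $W_a(P)$ be the upper limit of $|e_a(P')|/\ell$ as $h\to0$ and $P'\to P$ through clear points. This function is bounded and upper semicontinuous. By (17), (18), (19) and Fatou's lemma, every regular point satisfies

$$W_a(P)\le C2^{k(P)/2}b+C\sum_{\Gamma\text{ straight}}\int_\Gamma W^{\rm opp}\,dy.$$

Straight paths have unit speed. For a fixed sequence of arcs, the position of such a path at an earlier time is a piecewise translation of its starting position. Put $U(t)=(\sum_a\int W_a(t,y)^2dy)^{1/2}$. Minkowski's inequality gives, for almost every $t$,

$$U(t)\le Cb\,\|2^{k(t,\cdot)/2}\|_{L^2}+C\int_0^tU(t')\,dt'.$$

By Gronwall's inequality, $\int_0^TU^2\,dt\le Cb^2H$. The points that are not clear have measure $O(h/\ell)$, so Fatou's lemma gives $\limsup\mathcal E/\ell^2\le Cb^2H$. Combining this with (15), (16) and the choice of $\ell$, we obtain

$$\limsup_{h\to0}\frac{\inf J}{(\gamma h)^{2/3}}\le Cb^{2/3}H\le C\int_\Omega(b+|g|)^{2/3}.$$

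Letting $b\to0$ completes the proof. □

## 6. An explicit example

Consider a horizontal frictionless ring of length one made of $n$ pipes of length $h=1/n$, and let $\bar\varepsilon=0$. Take a reference solution with $r_a^*=\phi(t-y)$ for a $1$-periodic $C^1$ function $\phi$ and with $r^*_{\bar a}$ constant. Only one direction needs lanes.

Let $m\ge2$ divide $n$ and put $\ell=mh$. In the slab $(ih,(i+1)h]$, let the pipe $(jh,(j+1)h]$ be fine exactly when $j\equiv i$ modulo $m$. For $t>h$, the backward characteristic from $(t,y)$ merges with the lane whose label is the least multiple of $\ell$ not below $t-y$. Therefore $r_{\bar a}$ stays constant and

$$r_a(t,y)=\phi\Big(\ell\Big\lceil\frac{t-y}\ell\Big\rceil\Big)\qquad\text{for }t>h.$$

With $n=1000$ and $m=10$, nine tenths of the pipes are stationary at every time. The solution is nevertheless a staircase of $100$ exact samples of the wave, travelling at the correct speed. If instead the same number of pipes is kept fine at fixed positions, the wave circles the ring ten times too fast.

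## 7. Conclusion

For the semilinear model with Lipschitz friction and a non-stationary classical reference solution, we have determined the optimal trade-off in model switching up to constant factors, in the parameter ranges of Theorem 4.4. When pipelines consist of many short pipes, the best order is reached by transient stretches that follow the characteristics. A single such signal serves all scenarios with bounded time derivative. This provides a reduced model valid for a range of scenarios, an application suggested in [15].

These signals act as a coarse characteristic grid of mesh size $\ell$. Model selection and discretization are therefore closely linked, and a cost that only counts transient pipes rewards selections that imitate a discretization. Like the functional in [15], ours does not charge for the stationary solves, so the theorems are not statements about running times.

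The savings require pipes that are short compared with the lane spacing. The constant in (6) grows exponentially with the horizon, and the constants in the lower bounds depend on $\bar\varepsilon$. The exact asymptotic constant, estimates that are uniform in time for stable flows, and the case of the quasilinear Euler equations as the fine model remain open.
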